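# An information ceiling for straight-through node selection in Bayesian neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Contraction theorems for spike-and-slab Bayesian neural networks describe the maximizer of the evidence lower bound (ELBO). The networks are trained, however, with a biased straight-through gradient for the node indicators. We ask where this algorithm can come to rest. The answer depends on the value that backpropagation assigns to the derivative of the activation at zero. For ReLU with the default value 0, and a group lasso or unregularized group horseshoe slab, the hidden layers at every rest point are within an explicit Kullback–Leibler distance of their conditional prior. The bound involves neither the data, the sample size nor the loss, and it also holds on average along bounded runs of stochastic gradient descent. When the prior expected number of nodes is bounded, the rest points are therefore inconsistent for every smooth non-affine regression function. With any positive value of the derivative, or with swish, a sign criterion decides whether a regular true network supports rest points contracting at rate $n^{-1/2}$. It holds with one hidden layer. For swish it fails on an open set at every greater depth.

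## 1 Introduction

Spike-and-slab priors make pruning a part of Bayesian inference. Placed on single edges, they give sparse networks with near-minimax guarantees [3, 4, 5]. Placed on all the incoming weights of a node, they give networks that are also cheap to evaluate. Jantre, Bhattacharya and Maiti developed this second approach with a Gaussian slab (SS-IG) [2], and then with group lasso (SS-GL) and group horseshoe (SS-GHS) slabs [1].

There is a gap between the theory and the algorithm in [1]. The theory concerns the ELBO maximizer and treats ReLU and swish alike. The algorithm uses exact Bernoulli indicators in the forward pass and relaxed indicators in the backward pass, so it does not follow the gradient of the ELBO. In the experiments, ReLU is replaced by swish because of dying neurons.

This suggests a question: **are the distributions at which the algorithm stops moving statistically consistent?** We have found no earlier treatment of it. For ReLU as normally implemented, we show that they are not, whatever the initialization.

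### 1.1 Related Work

**Posterior contraction.** The results in [1–5], and the adaptive theory in [6, 7, 8], concern exact posteriors or variational optimizers. They do not cover zeros of a biased gradient. The failure found in [9] is also a property of the optimizer. It occurs for odd activations as the width grows with the data fixed, whereas ours occurs at every width.

**Straight-through gradients.** The estimator comes from [10, 11], and conditioning it on the discrete sample is the idea behind [12]. The closest analyses are [13] and [14]. Shekhovtsov [13] studies its bias and variance at fixed parameters, and proves that it becomes unbiased for quadratic functions as the temperature vanishes. Guenter and Sideris [14] gate the outputs of smooth units, use point estimates for the weights, and find a region from which a unit is pruned. Limits of straight-through training for rounded activations and quantized weights are studied in [15]. Our bound covers all joint equilibria of weights, scales and gates, at any depth.

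**The derivative at zero and scaling identities.** The main software libraries set $\mathrm{ReLU}'(0)=0$. In ordinary training with exact arithmetic, this choice almost surely has no effect [16]. It is known to matter for reviving neurons whose incoming weights are exactly zero [17]. We borrow two further ideas: first-order saliencies vanish at a trained network [18], and scaling identities give balance laws for training [19, 20].

### 1.2 Our Contributions

- We bound the information that ReLU hidden layers can retain under the algorithm (Theorem 1), and deduce inconsistency (Corollary 2).
- We give a sign criterion for the existence of consistent rest points at a true network (Theorem 3). It shows that the convention for $\mathrm{ReLU}'(0)$ alone can decide consistency, and that swish does not remove the problem in deep networks (Corollary 4).
- Slabs with Gaussian tails add a weight-norm term to the bound. We show that this term cannot be dropped (Proposition 5).

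## 2 Preliminaries

### 2.1 Bayesian Neural Networks

Consider a fully connected network $\eta_\theta$ with $L\ge1$ hidden layers and $k_{L+1}$ linear outputs. Let $\mathcal N$ be the set of hidden nodes. Node $j$ has $d_j$ incoming weights, including its bias. They have the form $w_j=z_jv_j$ with $z_j\in\{0,1\}$, and $\theta$ collects all the $w_j$. Output nodes have $z_j=1$.

Write $u_j=v_j\cdot(1,\text{outputs of the previous layer})$, so that a hidden node emits $\psi(z_ju_j)$. The number of active hidden nodes is $S=\sum_{j\in\mathcal N}z_j$.

The activation $\psi$ is ReLU or swish, $u\mapsto u\,\mathrm{sig}(u)$, where $\mathrm{sig}$ is the logistic function. Let $\kappa$ be the value of $\psi'(0)$ used in backpropagation. For swish $\kappa=1/2$. For ReLU, $\kappa\ge0$ is a convention.

The loss is $\ell(\theta)=\sum_{i=1}^n\ell_i(\eta_\theta(x_i))$. By *regression* we mean $k_{L+1}=1$, $\ell_i(t)=(y_i-t)^2/2$, and independent observations with $X\sim U[0,1]^p$ and $Y\mid X\sim N(\eta_0(X),1)$.

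### 2.2 Variational Inference

Under the prior, $z_j\sim\mathrm{Ber}(\lambda_j)$ with $0<\lambda_j<1$ for $j\in\mathcal N$. Also $v_j\sim N(0,V_jI)$, where $V_j$ depends on scale variables.

We use the variational family of [1]. Under $Q$, the indicators are $\mathrm{Ber}(\gamma_j)$, the $v_j$ are $N(\mu_j,\mathrm{diag}\,\sigma_j^2)$, and the scale variables are log-normal, all independently. The negative ELBO is

$$
\mathcal L=E_Q\ell+\sum_{j\in\mathcal N}\mathrm{kl}(\gamma_j,\lambda_j)+\sum_j\gamma_jK_j+H. \tag{1}
$$

Here $\mathrm{kl}$ is the Bernoulli divergence, $\gamma_j=1$ for output nodes, and $H$ is the divergence of the scale variables from their prior. Further,

$$
K_j=\frac12\sum_{i=1}^{d_j}E_Q\Big[\frac{\mu_{ji}^2+\sigma_{ji}^2}{V_j}-1+\log\frac{V_j}{\sigma_{ji}^2}\Big]\ge0 .
$$

We also write $M_j=\|\mu_j\|^2+\|\sigma_j\|^2$ and $R_j=M_jE_Q[V_j^{-1}]-d_j$.

## 3 Spike-and-Slab Hierarchical Priors and Their Training

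### 3.1 The three slabs

We attach two constants, $A$ and $\nu$, to each slab.

- **SS-GL.** Here $V_j=\sigma_0^2\tau_j^2$, with $\tau_j^2\mid\varsigma^2\sim G((d_j+1)/2,\varsigma^2/2)$ and $\varsigma^2\sim G(a_0,b_0)$ in shape–rate form. Set $A=2a_0$ and $\nu=0$.
- **SS-GHS.** Here $V_j^{-1}=\sigma_0^{-2}[(\tau_{ja}\tau_{jb}\zeta_a\zeta_b)^{-1}+c_{\rm reg}^{-2}]$. The factors $\tau_{ja},\zeta_a$ are Gamma with shape $1/2$, and $\tau_{jb},\zeta_b$ are inverse Gamma $IG(1/2,1)$. Set $A=1$ and $\nu=(\sigma_0c_{\rm reg})^{-2}$. The unregularized horseshoe has $c_{\rm reg}=\infty$ and $\nu=0$.
- **SS-IG.** Here $V_j=\sigma_0^2$. Set $A=0$ and $\nu=\sigma_0^{-2}$.

### 3.2 Algorithm and rest points

Put $\phi_j=\mathrm{logit}\,\gamma_j$ and $\phi_j^0=\mathrm{logit}\,\lambda_j$. With independent standard logistic variables $e_j$ and a temperature $T$, let

$$
z_j=\mathbf 1\{\phi_j+e_j>0\},\qquad \tilde z_j=\mathrm{sig}((\phi_j+e_j)/T).
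$$

We formalize Algorithm 1 of [1] as follows. The divergence terms in (1) are differentiated without bias, and the Gaussian variables are reparameterized. The likelihood contribution to the gradient in $\phi_j$ is replaced by $D_j\,\partial\tilde z_j/\partial\phi_j$, where

$$
D_j=\sum_{i=1}^n\big\langle\nabla\ell_i(\eta_\theta(x_i)),\chi_j(x_i)\big\rangle\,\psi'(z_ju_j(x_i))\,u_j(x_i) \tag{2}
$$

is the backpropagated derivative of $\ell$ in $z_j$. The vector $\chi_j$ is the backpropagated derivative of the network output with respect to the output of node $j$. Unbiased minibatches are allowed.

Let $\xi$ collect the variational parameters, with standard deviations parameterized by softplus as in [1]. Let $\hat G$ be the resulting stochastic gradient and $G(\xi)$ its mean.

**Definition.** The distribution $Q=Q_\xi$ is a *rest point* if $G(\xi)=0$.

## 4 Rest Points: Theory

Assume the following conditions.

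- **A.1** Each $\ell_i$ is continuously differentiable, with a polynomially bounded gradient.
- **A.2** The temperature satisfies $0<T<1$.

Assumption A.1 covers squared error, cross-entropy and their multiples. Define

$$
c_\pm=\int_{1/2}^1\Big(\frac t{1-t}\Big)^{\pm T}dt,\qquad c_*=1+\frac{c_+/c_--1}{e}.
$$

At the temperature $T=1/2$ used in [1], we have $c_\pm=\pi/4\pm1/2$ and $c_*<2.29$.

### 4.1 ReLU with $\kappa=0$

We measure what the hidden layers have learned by

$$
\mathcal I(Q)=\sum_{j\in\mathcal N}\big[\mathrm{kl}(\gamma_j,\lambda_j)+\gamma_jK_j\big].
$$

This is their divergence from the prior given the scales, averaged over the fitted scales. Let $m_j=2$ in the last hidden layer and $m_j=1$ in the others. Define

$$
\Lambda=\sum_{j\in\mathcal N}\frac{m_j\lambda_j}{1-\lambda_j},\qquad
B(Q)=c_+\big(A+k_{L+1}+\nu E_Q\|\theta\|^2\big)+c_*\Lambda .
$$

When all $\lambda_j\le1/2$, the quantity $\Lambda$ is comparable to the prior expected number of nodes. When $\nu=0$, the bound $B$ does not depend on $Q$.

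**Theorem 1.** *Let A.1–A.2 hold, and let $\psi$ be ReLU with $\kappa=0$. The following hold for every architecture and every data set.*

*(a) Every rest point satisfies*

$$
\mathcal I(Q)+\log\frac1{Q(S=0)}\le B(Q).
$$

*(b) Let $\xi_{t+1}=\xi_t-\alpha_t\hat G_t$, with deterministic positive steps such that $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. Write $Q_t=Q_{\xi_t}$. Almost surely, either the iterates are unbounded or*

$$
\limsup_{N\to\infty}\frac{\sum_{t\le N}\alpha_t\,[\mathcal I(Q_t)-\log Q_t(S=0)-B(Q_t)]}{\sum_{t\le N}\alpha_t}\le0 .
$$

For example, take the SS-GL network used for MNIST in [1], with ReLU as its activation. It has two hidden layers of 400 nodes, ten outputs, $a_0=4$ and $\lambda_j\le1/400$. At any rest point, its 474,400 hidden weights together carry **less than 31 nats**. More data or a heavier weight on the likelihood leave the bound unchanged, and a lower temperature tightens it.

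The next corollary gives the statistical consequences. As in [1], $\mathcal H_\varepsilon$ denotes the Hellinger neighborhood of radius $\varepsilon$ of the true distribution.

**Corollary 2.** *In regression, under the conditions of Theorem 1, let $Q_n$ be any rest points and put $B_n=B(Q_n)$. The depth, widths and inclusion probabilities may depend on $n$.*

*(a) Suppose that $B_n$ is bounded and that $\eta_0\in C^1([0,1]^p)$ is not affine. Then $Q_n(\mathcal H_{\varepsilon_n})\to0$ for every sequence $\varepsilon_n\to0$.*

*(b) Suppose that $\Lambda_n\to0$ and $B_n=o(\log(1/\Lambda_n))$. Then $Q_n(S=0)\to1$, and the training $R^2$ of the predictive mean $E_{Q_n}\eta_\theta$ has limit superior at most zero.*

For SS-GL and unregularized SS-GHS with fixed slab hyperparameters, $B_n$ is bounded whenever $\Lambda_n$ is. The inclusion probabilities prescribed for contraction in Corollaries 2 and 4 of [1] give $\Lambda_n\to0$, provided the constants $C_l$ there are bounded away from zero and the weight bounds are at least one. Under that prescription, the rest points of these two models asymptotically delete every hidden node.

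### 4.2 Swish, and ReLU with $\kappa>0$

Consider regression with a fixed architecture, fixed slab hyperparameters and $\eta_0=\eta_{\theta^0}$. Assume $|\phi_j^0|=o(n)$.

A ReLU network is unchanged if each weight $i$, leading from node $j'$ to node $j$, is multiplied by $e^{t_i(s)}$, where $t_i(s)=s_j-s_{j'}$. Here $s\in\mathbb R^{\mathcal N}$, and $s$ is zero at the inputs, the constant unit and the output. Let $\mathcal T=\{(\theta_i^0t_i(s))_i:s\in\mathbb R^{\mathcal N}\}$. For swish, omit $s$, put $t_i=0$, and let $\mathcal T=\{0\}$.

- **A.3** For ReLU, all hidden nodes of the true network have nonzero pre-activation for almost every $x$. The same holds for the remaining nodes when any one node is switched off.
- **A.4** No entry of $\theta^0$ vanishes, and the Fisher matrix $J=E[\nabla_\theta\eta_{\theta^0}\nabla_\theta\eta_{\theta^0}^{\top}]$ has kernel $\mathcal T$.

Let the superscript $-j$ denote evaluation in the true network with node $j$ switched off. Define

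$$
\Delta_j=\kappa\,E\big[(\eta^{-j}(X)-\eta_0(X))\,\chi_j^{-j}(X)\,u_j(X)\big].
$$

This is the slope of the risk that backpropagation reports as the gate begins to reopen. Call $Q$ *$\varepsilon$-close* to $\theta^0$ if $\|\mu-\theta^0\|\le\varepsilon$, $\|\sigma\|\le\varepsilon$ and $\min_j\gamma_j\ge1-\varepsilon$.

**Theorem 3.** *Let A.2–A.3 hold, with any of the three slabs.*

*(a) Suppose that A.4 holds and $\Delta_j<0$ for every $j\in\mathcal N$. For each $\delta>0$ there is a $C$ such that, for all large $n$ and with probability at least $1-\delta$, some rest point satisfies*

$$
E_Q\|\eta_\theta-\eta_0\|_2^2\le C/n,\qquad E_Q\|\theta\|^2\le C. \tag{3}
$$

*It is $Cn^{-1/2}$-close to $\theta^0$, up to rescaling in the ReLU case.*

*(b) Suppose that $\Delta_j>0$ for some $j$. There is an $\varepsilon>0$ such that, with probability tending to one, no rest point is $\varepsilon$-close to $\theta^0$.*

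**Corollary 4.** *Let A.2 hold and fix the $\lambda_j$. In (a) and (b), let $L=1$ and let $\theta^0$ have no zero entry.*

*(a) For ReLU, suppose that the hyperplanes $\{u_j=0\}$ are distinct and meet the open cube. For every $\kappa>0$, the conclusion of Theorem 3(a) holds. For $\kappa=0$, every rest point satisfies*

$$
E_Q\|\eta_\theta-\eta_0\|_2^2\ge e^{-B(Q)}\,\mathrm{Var}\,\eta_0(X).
$$

*(b) For swish, the conclusion of Theorem 3(a) holds if no two incoming weight vectors in the hidden layer are proportional.*

*(c) For swish and every architecture with $L\ge2$, the conclusion of Theorem 3(b) holds on a nonempty open set of $\theta^0$.*

Finally, the term $\nu E_Q\|\theta\|^2$ cannot be removed from Theorem 1.

**Proposition 5.** *Let $\psi$ be ReLU with $\kappa=0$, let A.2–A.4 hold, and fix the $\lambda_j$. For SS-IG with $\nu=(\log n)^2$, rest points satisfying (3) exist in the sense of Theorem 3(a). They have $\mathcal I(Q)\asymp\nu E_Q\|\theta\|^2$.*

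### 4.3 Discussion of theoretical derivations

The exact gradient of a gate compares the loss with the node on to the loss with the node off. The algorithm sees only two slopes, $D_j^b=E[D_j\mid z_j=b]$ for $b=0,1$.

The slope $D_j^1$ measures the effect of dilating the incoming weights of node $j$. Training those weights balances it against the prior, so that $D_j^1=-R_j$. By Lemmas 6 and 7 below, every rest point therefore satisfies

$$
\phi_j=\phi_j^0-K_j+c_1(\phi_j)R_j-c_0(\phi_j)D_j^0, \tag{4}
$$

where $c_0$ and $c_1$ take values in $[c_-,c_+]$.

The loss appears only in the last term, which is proportional to $\kappa$. When $\kappa=0$, a node is charged $K_j$ for what it has learned and gets no credit for reducing the loss. Only $R_j$ can offset the charge. The global scale variable limits the total offset available to the network, and this produces the ceiling.

When $\kappa>0$, we have $D_j^0\approx n\Delta_j$ near the truth. The exact finite difference is approximately $-n\|\eta^{-j}-\eta_0\|_2^2/2$. Theorem 3(b) describes the case in which these two quantities have opposite signs.

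## 5 Conclusion

The prior, the likelihood and the ELBO do not depend on the convention for $\mathrm{ReLU}'(0)$, but the consistency of straight-through node selection does. The default convention caps what the hidden layers can learn. This gives a mechanism for the dying neurons mentioned in [1]. Any positive value restores consistent rest points for regular shallow networks, while deeper networks need a sign condition as well.

## 6 Limitations and Future Work

For SS-IG and regularized SS-GHS, our inconsistency conclusions require control of $\nu E_Q\|\theta\|^2$. Theorem 3(a) concerns an architecture without surplus nodes, and it proves existence rather than convergence of training. Theorem 1(b) treats plain stochastic gradient descent, and we do not analyze Adam trajectories or early stopping. Batch normalization, non-centered parameterizations and gates placed after the activation change $G$ and need separate analyses.

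## Appendix A. General Lemmas

Given the gates, every active node almost surely has nonzero pre-activation at each $x_i$, because its bias has a density. Inactive nodes transmit no gradient to the other weights. Together with A.1, this justifies differentiating under the expectation. Hence all non-gate components of $G$ equal the corresponding derivatives of $\mathcal L$. Moreover, $G$ is continuous and $\hat G$ has locally bounded second moments.

**Lemma 6 (Mean gate gradient).** *There are smooth functions $c_0,c_1:\mathbb R\to[c_-,c_+]$ such that*

$$
G_{\phi_j}=\gamma_j(1-\gamma_j)\big[\phi_j-\phi_j^0+K_j+c_1(\phi_j)D_j^1+c_0(\phi_j)D_j^0\big].
$$

*Also $c_1(\phi)\to c_+>1/2$ as $\phi\to\infty$. If $\kappa=0$, then $D_j^0=0$.*

**Proof.** The first three terms come from (1). The variable $D_j$ depends on $e_j$ only through $z_j$. Conditioning on $z_j$ gives the formula with

$$
c_1(\phi)=\int_0^\infty\frac{\mathrm{sig}'(u/T)}T\,\frac{\mathrm{sig}'(\phi-u)}{\mathrm{sig}'(\phi)}\,du,\qquad c_0(\phi)=c_1(-\phi).
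$$

Since $|(\log\mathrm{sig}')'|\le1$, the last ratio lies in $[e^{-u},e^u]$. It tends to $e^u$ as $\phi\to\infty$. Substituting $t=\mathrm{sig}(u/T)$ gives the bounds, and dominated convergence gives smoothness and the limit. The final claim follows from (2). ∎

*Dilating a weight* means multiplying its variational mean and standard deviation by $e^t$. *Dilating the scales* means:

- for SS-GL, multiplying every $\tau_j^2$ by $e^{2t}$ and $\varsigma^2$ by $e^{-2t}$;
- for SS-GHS, multiplying $\zeta_b$ by $e^{2t}$;
- for SS-IG, doing nothing.

These operations preserve the variational family. A dot denotes the derivative at $t=0$.

**Lemma 7 (Dilations).**

*(a) Dilating the incoming weights of a hidden node $j$ gives $\dot{\mathcal L}=\gamma_j(D_j^1+R_j)$.*

*(b) At a rest point, $\sum_j\gamma_jM_jE_Q[V_j^{-1}]\le A+\sum_jd_j+\nu E_Q\|\theta\|^2$.*

*(c) For ReLU, dilating the scales and all weights except the output biases gives*

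$$
\dot{\mathcal L}\le\sum_{j\in\mathcal N}m_j\gamma_jD_j^1+A+k_{L+1}+\nu E_Q\|\theta\|^2 .
$$

**Proof.** Write $M_{ji}=\mu_{ji}^2+\sigma_{ji}^2$. Dilating this weight contributes $E[M_{ji}/V_j-1]$ to $\dot K_j$. Dilating all of $v_j$ gives $\dot\ell=z_jD_j$. This proves (a).

Now dilate the scales. For all three slabs,

$$
\tfrac12\,\partial_t\log V_j=\omega_j:=1-\nu V_j\in[0,1].
$$

Each weight therefore contributes $E[\omega_j(1-M_{ji}/V_j)]$ to $\dot K_j$.

For SS-GL the products $\tau_j^2\varsigma^2$ are unchanged. So only the hyperprior term in $H$ varies, and $\dot H=2a_0-2b_0E\varsigma^2$. For SS-GHS, $\dot H=1-2E\zeta_b^{-1}$. Thus $\dot H\le A$ in every case.

At a rest point the total derivative vanishes, so $\sum_j\gamma_jM_jE[\omega_j/V_j]\le A+\sum_jd_j$. Since $1/V_j=\omega_j/V_j+\nu$, part (b) follows.

In (c), each dilated weight contributes

$$
E[(1-\omega_j)(M_{ji}/V_j-1)]\le\nu M_{ji}
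$$

to $\dot K_j$, and each output bias contributes at most one. Note that $\sum_j\gamma_jM_j=E_Q\|\theta\|^2$. By positive homogeneity, dilating the non-bias output weights changes $\ell$ exactly as dilating the last hidden layer does. The likelihood contribution is therefore $\sum_{\mathcal N}m_j\gamma_jD_j^1$. ∎

## Appendix B. Proofs for Section 4.1

### B.1 Proof of Theorem 1

**Step 1: a potential that does not involve the data.** The dilation in Lemma 7(c) moves each coordinate of $\xi$ at a speed that depends smoothly on that coordinate alone. Its velocity field is therefore the gradient of a smooth function $W$, which does not depend on the gates.

Choose $\Gamma$ with $\Gamma'(\phi)=[(1-\mathrm{sig}\,\phi)\,c_1(\phi)]^{-1}$. Put

$$
U=\sum_{j\in\mathcal N}m_j\Gamma(\phi_j)-W,\qquad g_j=\gamma_j(\phi_j-\phi_j^0+K_j).
$$

Lemma 6 with $D_j^0=0$ gives $\Gamma'(\phi_j)G_{\phi_j}=g_j/c_1(\phi_j)+\gamma_jD_j^1$. Subtracting the bound in Lemma 7(c) cancels every likelihood term:

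$$
\langle\nabla U,G\rangle\ge\sum_{j\in\mathcal N}\frac{m_jg_j}{c_1(\phi_j)}-A-k_{L+1}-\nu E_Q\|\theta\|^2. \tag{5}
$$

**Step 2: comparison with the information.** Put $o_j=\lambda_j/(1-\lambda_j)$. We have $K_j\ge0$, $\gamma_j\le o_je^{\phi_j-\phi_j^0}$ and $te^{-t}\le1/e$. These give $g_j\ge-o_j/e$. Treating the two signs of $g_j$ separately, we obtain

$$
g_j\le c_+\frac{g_j}{c_1(\phi_j)}+\Big(\frac{c_+}{c_-}-1\Big)\frac{o_j}e .
$$

Direct calculation also gives

$$
0\le\mathrm{kl}(\gamma_j,\lambda_j)+\gamma_jK_j-\log(1-\gamma_j)=g_j+\log(1+o_j)\le g_j+o_j .
$$

Multiply by $m_j\ge1$, sum over $j$ and apply (5). Since $Q(S=0)=\prod_{\mathcal N}(1-\gamma_j)$, every $\xi$ satisfies

$$
\mathcal I(Q)-\log Q(S=0)\le B(Q)+c_+\langle\nabla U(\xi),G(\xi)\rangle. \tag{6}
$$

Setting $G=0$ proves (a).

**Step 3: stochastic iterates.** Fix an integer $r$. The series $\sum_t\alpha_t^2\|\hat G_t\|^2\mathbf 1\{\|\xi_t\|\le r\}$ has finite mean. The martingale

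$$
\sum_{t\le N}\alpha_t\mathbf 1\{\|\xi_t\|\le r\}\langle\nabla U(\xi_t),\hat G_t-G(\xi_t)\rangle
$$

is bounded in $L^2$. Both therefore converge almost surely.

On the event $\sup_t\|\xi_t\|\le r$, Taylor's formula gives

$$
U(\xi_{t+1})-U(\xi_t)=-\alpha_t\langle\nabla U(\xi_t),\hat G_t\rangle+O(\alpha_t^2\|\hat G_t\|^2).
$$

The left side telescopes, and $U$ is bounded on the ball. Hence the partial sums of $\sum_t\alpha_t\langle\nabla U(\xi_t),G(\xi_t)\rangle$ are bounded. Average (6) with weights $\alpha_t$, and take the union over $r$. ∎

### B.2 Proof of Corollary 2

For $t>0$, the variational formula for relative entropy gives $t\gamma_j\le\mathrm{kl}(\gamma_j,\lambda_j)+\lambda_j(e^t-1)$. Sum over $j$ with $t=\log(1+1/\Lambda_n)$ and apply Theorem 1. This gives

$$
E_{Q_n}S\le\frac{B_n+1}{\log(1+1/\Lambda_n)}. \tag{7}
$$

**(a)** Since $\Lambda_n\le B_n$, the right side of (7) is bounded. By Markov's inequality, it suffices to prove the following claim for each $M$: the networks with at most $M$ active nodes lie at positive Hellinger distance from the truth.

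The squared distance is $\int(1-e^{-(\eta_\theta-\eta_0)^2/8})\,dx$. If the claim fails, a sequence of such networks converges to $\eta_0$ in measure, and a subsequence converges almost everywhere.

On any line, these networks have at most $2^M$ affine pieces, because each node at most doubles their number. Fix a direction. By Fubini's theorem, convergence holds almost everywhere on almost every segment in that direction. On such a segment, pass to a subsequence along which the breakpoints converge. This shows that $\eta_0$ is piecewise affine there. Being $C^1$, it is affine there.

By continuity, $\eta_0$ is affine on all segments in this direction. The direction was arbitrary, so $\eta_0$ is affine, a contradiction.

**(b)** By (7), $q_n:=Q_n(S=0)\to1$. Let $b$ be the mean output bias. Let $f\in\mathbb R^n$ be the random vector of network outputs on the data, with the output bias removed and the other output weights set to their means.

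Stationarity with respect to scaling those means gives $E\|f\|^2\le\langle y-b\mathbf 1,Ef\rangle$. Since $f=0$ when $S=0$, the Cauchy–Schwarz inequality gives $\|Ef\|^2\le(1-q_n)E\|f\|^2$. Hence $\|Ef\|\le(1-q_n)\|y-b\mathbf 1\|$, and

$$
\|y-b\mathbf 1-Ef\|\ge q_n\|y-b\mathbf 1\|\ge q_n\|y-\bar y\mathbf 1\|.
$$

Thus $R^2\le1-q_n^2\to0$. ∎

## Appendix C. Proofs for Section 4.2

**Lemma 8.** *Assume A.3. For every $\delta>0$ there is an $\varepsilon>0$ such that, with probability tending to one, $|D_j^0/n-\Delta_j|\le\delta$ for all $Q$ that are $\varepsilon$-close to $\theta^0$.*

**Proof.** Let $F(v;x,y)$ be the summand in (2) when $j$ is the only inactive node. Then $EF(\theta^0;X,Y)=\Delta_j$. For almost every $x$, the function $F$ is continuous at $v=\theta^0$. For every gate pattern, the summand is bounded by $C(1+|y|)(1+\|v\|)^C$.

By dominated convergence, the mean of $\sup_{\|v-\theta^0\|\le r}|F(v)-F(\theta^0)|$ tends to zero with $r$. Fix a small $r$. Apply the law of large numbers to this supremum, to $F(\theta^0)$ and to $|Y|$.

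It remains to consider the event under $Q$ that $\|v-\theta^0\|>r$ or another gate is closed. By Cauchy–Schwarz, it contributes at most $o(1)(1+n^{-1}\sum_i|y_i|)$ as $\varepsilon\to0$, uniformly in $Q$. ∎

### C.1 Proof of Theorem 3(b)

At an $\varepsilon$-close rest point with $\varepsilon<1/2$, Lemma 7(b) bounds $R_j$ above by a constant. For small $\varepsilon$, Lemma 8 gives $D_j^0\ge n\Delta_j/2$ with probability tending to one. Equation (4) then yields

$$
\phi_j\le o(n)-c_-n\Delta_j/2<0
$$

for large $n$. This contradicts $\gamma_j>1/2$. ∎

### C.2 Proof of Theorem 3(a)

We find a zero of $G$ by a degree argument. The Gaussian limit in Step 1 is of the kind used in variational Bernstein–von Mises theorems [21].

**Step 1: local coordinates.** Write

$$
\mu_i=e^{t_i(s)}(\theta_i^0+h_i/\sqrt n),\qquad \sigma_i=e^{t_i(s)+r_i}/\sqrt n,\qquad h\in\mathcal T^\perp .
$$

Let $\varpi$ collect the means and standard deviations of the log-scales. The vector $\mathbf x=(h,r,s,\varpi)$ ranges over an open convex set $\mathcal X$. Near $\theta^0$, the space $\mathcal T^\perp$ is complementary to the rescaling directions. So on compact sets and for large $n$, the equation $\nabla_{\mathbf x}\mathcal L=0$ makes all non-gate components of $G$ vanish.

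Let $j(i)$ be the node that weight $i$ enters. Put $Z_n=n^{-1/2}\sum_k(y_k-\eta_0(x_k))\nabla_\theta\eta_{\theta^0}(x_k)$, which is tight. Define

$$
\Psi(s,\varpi)=H+\sum_iE\,d_{\rm KL}\big(N(0,(\theta_i^0)^2e^{2t_i(s)}),\,N(0,V_{j(i)})\big),
$$

$$
\Phi_Z(\mathbf x)=\tfrac12h^\top Jh-Z^\top h+\sum_i\big(\tfrac12J_{ii}e^{2r_i}-r_i\big)+\Psi(s,\varpi).
$$

We claim that

$$
\nabla_{\mathbf x}\mathcal L-\nabla\Phi_{Z_n}\to0\quad\text{in probability}, \tag{8}
$$

uniformly over $\mathbf x$ in compact sets and over gates with $1-\gamma_j\le n^{-2}$.

For the divergence terms, this follows by substitution in (1). The likelihood term does not depend on $s$.

For fixed $\beta$, the function $\sqrt n(\eta_{\theta^0+\beta/\sqrt n}-\eta_0)$ converges almost everywhere to $\beta^\top\nabla_\theta\eta_{\theta^0}$. It is bounded by $C(1+\|\beta\|)^C$. Expanding the squared loss gives

$$
\ell(\theta^0+\beta/\sqrt n)-\ell(\theta^0)=\tfrac12\beta^\top J\beta-Z_n^\top\beta+\mathrm{rem}_n(\beta).
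$$

Here $E|\mathrm{rem}_n(\beta)|$ tends to zero and is bounded by a fixed polynomial in $\|\beta\|$.

When all gates are open, we integrate this expansion against the $N(h,\mathrm{diag}\,e^{2r})$ density. On compact sets, the $(h,r)$-gradient of that density is bounded by $Ce^{-\|\beta\|^2/C}$. The error in the gradient is thus at most $C\int|\mathrm{rem}_n(\beta)|e^{-\|\beta\|^2/C}d\beta$, whose mean tends to zero. By the same density bound, the other gate patterns contribute $O(n^{-2})(n+\sum_ky_k^2)$. This proves (8).

**Step 2: the limit has compact sublevel sets.** By A.4, $J$ is positive definite on $\mathcal T^\perp$.

Also $J_{ii}>0$ for every $i$. For swish this is immediate. For ReLU, let $s\ne0$ and choose a deepest node with $s_j\ne0$. Its bias has $t_i(s)=s_j$ and its outgoing weights have $t_i(s)=-s_j$. So $\mathcal T$ contains no coordinate vector.

The function $\Psi$ is the divergence of a product Gaussian law on weights and log-scales from a fixed absolutely continuous law. If $(s,\varpi)$ leaves every compact set, then some one-dimensional Gaussian marginal has unbounded mean or unbounded log-variance. Along a subsequence, that marginal gives probability at least $1/2$ to sets whose probability under the fixed law tends to zero. This forces $\Psi\to\infty$.

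Hence the sublevel sets of $\Phi_Z$ are compact in $\mathcal X$, uniformly for bounded $Z$.

**Step 3: the gradient points outward.** Fix $\mathbf x_0\in\mathcal X$. We claim that, for bounded $Z$,

$$
\langle\nabla\Phi_Z(\mathbf x),\mathbf x-\mathbf x_0\rangle\ge\Phi_Z(\mathbf x)-C. \tag{9}
$$

Write each log-scale as its mean plus its standard deviation times a standard normal variable. This expression is linear in $\varpi$. With one exception, the terms of $\Phi_Z$ are then convex. They are quadratic, linear, expected exponentials of linear forms, or negative logarithms of standard deviations. Each convex term satisfies its own version of (9).

The exception is $E\log V_j$ for the regularized horseshoe. Up to a constant, it is the expectation of $g(q)=-\log(e^{-q}+c_{\rm reg}^{-2})$ at a linear form $q$. With $\omega=g'(q)\in(0,1)$,

$$
g(q)-q\omega=\omega\log\omega+(1-\omega)\log(1-\omega)+2(1-\omega)\log c_{\rm reg},
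$$

which is bounded. Hence $g'(q)(q-q_0)\ge g(q)-C-|q_0|$. Taking expectations proves (9).

By Step 2, (8), (9) and the tightness of $Z_n$, there is a compact convex set $\mathcal C\subset\mathcal X$, with $\mathbf x_0$ in its interior, such that

$$
\langle\nabla_{\mathbf x}\mathcal L,\mathbf x-\mathbf x_0\rangle>0\quad\text{on }\partial\mathcal C. \tag{10}
$$

For large $n$, this holds with probability at least $1-\delta/2$, simultaneously for all gates allowed in (8).

**Step 4: the gates.** Define

$$
F_j(\mathbf x,\phi)=\phi_j-\phi_j^0+K_j-c_1(\phi_j)R_j+c_0(\phi_j)D_j^0 .
$$

Restrict $\phi$ to the box

$$
\mathcal B=\prod_{j\in\mathcal N}\big[\,nc_-|\Delta_j|/2,\ 2nc_+|\Delta_j|\,\big].
$$

On this box, each $1-\gamma_j$ is exponentially small. On $\mathcal C$ we have $K_j=O(\log n)$ and $R_j=O(1)$.

Rescaling multiplies $u_j$ by $e^{s_j}$ and $\chi_j$ by $e^{-s_j}$, so $D_j^0$ does not depend on $s$. Lemma 8 therefore gives $D_j^0=n\Delta_j+o_P(n)$ uniformly. With probability tending to one, $F_j$ is negative on the lower $j$-th face of $\mathcal B$ and positive on the upper one.

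Consider the linear homotopy between the continuous map $(\nabla_{\mathbf x}\mathcal L,F)$ and the map $(\mathbf x-\mathbf x_0,\phi-\mathrm{center}(\mathcal B))$. By (10) and these signs, it has no zero on the boundary of $\mathcal C\times\mathcal B$. The first map thus has Brouwer degree one, and so it has a zero.

At this zero the non-gate components of $G$ vanish. Lemma 7(a) gives $D_j^1=-R_j$, and Lemma 6 then gives $G_{\phi_j}=\gamma_j(1-\gamma_j)F_j=0$. So the zero is a rest point.

The bounds (3) and the closeness claim follow from the compactness of $\mathcal C$, the polynomial bound in Step 1, and the exponentially small probability of a closed gate. ∎

### C.3 Proof of Corollary 4

For a node in the last hidden layer with outgoing weight $w_j^{\rm out}$,

$$
\Delta_j=-\kappa\,(w_j^{\rm out})^2\,E[u_j\psi(u_j)].
$$

In (a) and (b) this is negative when $\kappa>0$. Assumption A.3 is immediate.

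To check A.4, note that a vector in the kernel of $J$ gives an identity

$$
\dot b+\sum_j\big[\dot w_j^{\rm out}\psi(u_j)+w_j^{\rm out}\psi'(u_j)\dot u_j\big]=0\quad\text{a.e.},
$$

where the $\dot u_j$ are real affine functions.

**(a)** Compare the two sides of $\{u_j=0\}$ near a point that lies on no other such hyperplane. This gives $\dot w_j^{\rm out}u_j+w_j^{\rm out}\dot u_j=0$ for each $j$, and then $\dot b=0$. These are exactly the rescaling directions, so Theorem 3(a) applies.

For $\kappa=0$, the network is constant on the event $S=0$. By Theorem 1, this event has probability at least $e^{-B(Q)}$.

**(b)** Continue the identity meromorphically to $\mathbb C^p$. Swish has simple poles at the odd multiples of $i\pi$. By non-proportionality, a generic point of $\{u_j=i\pi\}$ is regular for all the other terms.

The double pole forces $\dot u_j$ to vanish on this hyperplane. Thus $\dot u_j$ is a multiple of $u_j-i\pi$, and since its coefficients are real, it is zero. The simple pole then gives $\dot w_j^{\rm out}=0$. Finally $\dot b=0$, so $J$ is nonsingular.

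**(c)** Choose a node $j$ in layer $L-1$ and a node $j'$ in layer $L$. Give them biases $3$ and $-2$. Put weight one on the edge from $j$ to $j'$ and on the edge from $j'$ to the output. Set all other weights to zero. Then

$$
\Delta_j=\tfrac32\,\psi'(-2)\,\big[\psi(-2)-\psi(-2+\psi(3))\big]>0,
$$

because $\psi'(-2)<0$, $\psi(-2)<0$ and $\psi(3)>2$. As $\Delta_j$ is continuous in $\theta^0$, it remains positive on a neighborhood. ∎

### C.4 Proof of Proposition 5

We modify the proof in C.2. There are no scale variables. Since $\nu/\sqrt n\to0$, the limiting gradient in $(h,r)$ is unchanged.

The field $\nu^{-1}\nabla_s\mathcal L$ converges to the gradient of $\frac12\sum_i(\theta_i^0)^2e^{2t_i(s)}$. This function is convex. It is also coercive, because Step 2 shows that some $t_i(s)$ is positive whenever $s\ne0$. Take $\mathcal C$ to be a product of large balls in $(h,r)$ and in $s$. Each of the two gradients then points outward on its own boundary.

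On $\mathcal C$, the $M_j$ lie in a fixed interval $[\underline M,\overline M]\subset(0,\infty)$. Also $R_j=\nu M_j+O(1)$ and $K_j=\nu M_j/2+O(\log n)$. Restrict the gates by

$$
\tfrac12(c_+-\tfrac12)\,\underline M\le\phi_j/\nu\le2(c_+-\tfrac12)\,\overline M .
$$

Then $1-\gamma_j\le n^{-2}$ for large $n$. Lemma 6 gives

$$
F_j/\nu=\phi_j/\nu-(c_+-\tfrac12)M_j+o(1),
$$

which has the required signs on the faces of the box.

The degree argument now gives a rest point satisfying (3). At this point each $K_j\asymp\nu$, each $\gamma_j\to1$, and $E_Q\|\theta\|^2\asymp1$. Hence $\mathcal I(Q)\asymp\nu E_Q\|\theta\|^2$. ∎
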